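\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,framed}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\tG}{\tilde G}
\newcommand{\tJ}{\tilde J}
\newcommand{\tg}{\tilde g}

\title{Total Variation Distance Between Determinantal Point Processes\\ is Easy to Approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the total variation distance between two determinantal point processes (DPPs) given by real symmetric kernels. Computing it exactly is \#P-hard, and sampling estimates it only up to an additive error. We give an FPRAS, with no assumption on the rank, sparsity, or spectrum of the kernels. It rests on a formula that determines the distance up to a polynomial factor. In contrast, for DPPs constrained by spanning trees, it is NP-hard even to decide whether the distance is positive.
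\end{abstract}

\section{Introduction}

A real symmetric $n\times n$ matrix $K$ with $0\preceq K\preceq I$ defines a \emph{determinantal point process (DPP)} \cite{macchi}: the law $P_K$ of a random set $Y\subseteq[n]$ such that $\Pr[S\subseteq Y]=\det(K_S)$ for every $S$. This includes the $L$-ensembles, for which $K=L(I+L)^{-1}$. DPPs are a standard model of diverse subsets in machine learning, with uses in summarization, search, and recommendation.

For a single DPP, probabilities, marginals, conditionals, and samples are all available in polynomial time \cite{kt}. Much less is known about comparing \emph{two} DPPs, as one must when a kernel is learned, rounded, or compressed. Kulesza and Taskar \cite[Section~7.2]{kt} already raised the computation of a distance between DPPs, in their case the Hellinger distance, as an open question. We consider the \emph{total variation distance}
\[
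\TV(P,Q)=\frac12\sum_{S\subseteq[n]}|P(S)-Q(S)|.
\]

Bhattacharyya et al.\ \cite{bgm23} prove that $\TV$ is \#P-hard to compute for product distributions, that is, for diagonal kernels. Subsequent work asks which models allow approximation with small \emph{relative} error. Feng, Guo, Jerrum, and Wang \cite{fgjw} give such an algorithm for product distributions. Feng, Liu, and Liu \cite{fll} give a deterministic one that also covers Markov chains; see also \cite{fu}. Algorithms are further known for Bayesian networks of bounded treewidth \cite{bgm24}, Gaussians \cite{bfs}, and certain spin systems \cite{fly,ly}, whereas general Ising models are hard \cite{bgm25}. To our knowledge, the question has been open for DPPs. For general kernels, one could estimate $\TV$ additively by sampling. One could also test whether it vanishes, since $P_K=P_{K'}$ exactly when $K'=SKS$ for a diagonal sign matrix $S$ (see \cite{rkt}).

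The difficulty is that close DPPs need not have close kernels. Let $M$ be the adjacency matrix of the $n$-cycle, and obtain $M'$ by negating one edge. The kernels $I/2+M/8$ and $I/2+M'/8$ differ by $1/4$ in some entry under every change of signs, yet their DPPs are at distance $2\cdot4^{-n}$. Similarly, the Fisher information of a DPP can be exponentially ill-conditioned \cite{bmru}. An algorithm must therefore account for exponentially small contributions from exponentially many cycles, which might cancel.

\subsection{Our Contributions}

\paragraph{An FPRAS for Arbitrary Kernels.}
We use the following standard notion.

\begin{definition}
A \emph{fully polynomial-time randomized approximation scheme (FPRAS)} for a nonnegative function $f$ receives an instance $\mathcal I$ and $\epsilon\in(0,1)$. In time polynomial in $|\mathcal I|$ and $1/\epsilon$, it returns a number that lies in $[e^{-\epsilon}f(\mathcal I),e^{\epsilon}f(\mathcal I)]$ with probability at least $3/4$.
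\end{definition}

\begin{theorem}\label{thm:fpras}
There is an FPRAS for $\TV(P_K,P_{K'})$, where $K,K'\in\mathbb Q^{n\times n}$ are arbitrary symmetric matrices with eigenvalues in $[0,1]$.
\end{theorem}

\paragraph{A Formula for the Distance.}
Encode subsets as $x\in\{\pm1\}^n$, and put $X=\operatorname{diag}(x)$ and $J=2K-I$. The DPP then has mass function $P(x)=2^{-n}\det(I+XJ)$, and we call it the DPP of $J$. Fix $N\ge\max\{n,10\}$. A symmetric $J$ is \emph{regular} if its operator norm is at most $1-1/N$. Adding a little noise makes any input regular with $N=O(n/\epsilon)$. For regular $J$, define
\[
G(x)=(X+J)^{-1},\qquad g_{ab}=\E_{x\sim P}|G_{ab}(x)|.
\]
We call $G$ the \emph{Green's function} of $J$.

\begin{theorem}\label{thm:formula}
Let $P,Q$ be the DPPs of regular matrices $J,J'$. For $s\in\{\pm1\}^n$, let $\Delta^s_{ab}=J_{ab}-s_as_bJ'_{ab}$, and define
\[
W=\max_a|J_{aa}-J'_{aa}|+\max_u\ \min_s\ \max_{a\ne b}\ \min_{t:\,t_at_b=-s_as_b}\ \max_{c,d}\
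|\Delta^s_{ab}|\,(g_{au}g_{bc}+g_{bu}g_{ac})\,|\Delta^t_{cd}|,
\]
where $s,t$ range over $\{\pm1\}^n$ and the other indices over $[n]$. Then
\[
N^{-O(1)}\,W\le\TV(P,Q)\le N^{O(1)}\,W.
\]
\end{theorem}

The main step is to show that $\E|G_{uw}+G'_{uw}|\cdot\E|G_{uw}-G'_{uw}|\le N^{O(1)}\TV(P,Q)$, where $G'$ is the Green's function of $J'$. In the cycle example, the two factors correspond to the two arcs between $u$ and $w$. Theorems~\ref{thm:formula} and~\ref{thm:fpras} are proved in Sections~\ref{sec:formula} and~\ref{sec:fpras}, respectively.

\begin{remark}
The proofs use the Alexandrov--Fenchel inequality \cite{shephard} and the random walk of Sinclair and Jerrum \cite{sj}. They also adapt several known ideas: moments of Green's functions \cite{am}, boundary and tree-graph inequalities from statistical mechanics \cite{simon,an}, two-fold covers of signed graphs \cite{bl}, and resampling by importance \cite{av,ls}. We have not optimized the exponents, which are large. We do not treat complex or nonsymmetric kernels.
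\end{remark}

\paragraph{Hardness under Spanning-Tree Constraints.}
Let $A$ be a positive definite matrix indexed by the edges of a connected graph. The \emph{spanning-tree DPP} of Matsuoka and Ohsaka \cite{mo} draws a spanning tree $S$ with probability proportional to $\det(A_S)$. Chen and Liu \cite[Corollary~C.13]{cl} give an FPRAS for normalizing constants of matroid-constrained DPPs. Nevertheless, we show in Section~\ref{sec:hard} that Theorem~\ref{thm:fpras} does not extend to this model unless $\mathrm{NP}=\mathrm{RP}$.

\begin{theorem}\label{thm:hard}
It is NP-hard to decide whether two spanning-tree DPPs on the same graph differ, even if the graph is a chain of triangles. Hence it is NP-hard to approximate their total variation distance within any factor.
\end{theorem}

\section{Proof of Theorem~\ref{thm:formula}}\label{sec:formula}

We write $A\lesssim B$ if $A\le N^cB$ for an absolute constant $c$, and $O^*(B)$ for a quantity whose absolute value is $\lesssim B$. In particular, $A\gtrsim1$ means $A\ge N^{-O(1)}$. Elements of $[n]$ are called \emph{sites}. Expectations are under $P$ unless stated otherwise, and $\|M\|_{\max}$ is the largest absolute entry of $M$. Let $x^z$ be $x$ with coordinate $z$ flipped, and let $\partial_zF(x)=F(x)-F(x^z)$.

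\subsection{Inequalities for a Single DPP}

Put $H=X+J$. Then $P(x)=2^{-n}|\det H|$, $\|G\|\le N$, and $\E\prod_{a\in S}x_a=\det(J_S)$. The matrix determinant lemma and the Sherman--Morrison formula give
\begin{equation}\label{eq:flip}
r_z:=\frac{P(x^z)}{P(x)}=2x_zG_{zz}-1,\qquad
\partial_zG_{ab}=\frac{2x_z}{r_z}\,G_{az}G_{zb}.
\end{equation}
Since $r_z(x^z)=1/r_z(x)$, we have $1/(2N)\le r_z\le2N$. Thus $\E F(x^z)\lesssim\E F(x)$ for $F\ge0$. Also $x_zG_{zz}=1/(2P(x_z\mid x_{[n]-z}))\ge1/2$, so that $\E[|G_{zz}|\mid x_{[n]-z}]=1$ and $g_{zz}=1$. By \eqref{eq:flip}, flipping $x_z$ negates $P(x)G_{za}(x)$. This gives an integration-by-parts formula:
\begin{equation}\label{eq:ibp}
\E[F\,G_{za}]=\tfrac12\,\E[(\partial_zF)\,G_{za}].
\end{equation}

We use three operations, all of which preserve regularity with the same $N$.
\begin{itemize}
\item \textbf{Marginalizing.} The law of $x_U$ is the DPP of $J_U$, whose quantities we denote by $G^U$ and $g^U$. For $a,b\ne z$, \eqref{eq:flip} gives $\E[G_{ab}\mid x_{[n]-z}]=G_{ab}-G_{az}G_{zb}/G_{zz}=G^{[n]-z}_{ab}$. Hence $\E[G_{ab}\mid x_U]=G^U_{ab}$ for $a,b\in U$, and $g^U_{ab}$ is nondecreasing in $U$. Taking $U=\{a,b\}$ yields
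\begin{equation}\label{eq:entry}
J_{ab}=-\E[x_ax_bG_{ab}],\quad\text{so that}\quad|J_{ab}|\le g_{ab}\qquad(a\ne b).
\end{equation}
\item \textbf{Conditioning.} Let $k$ be column $z$ of $J$ without its diagonal entry. Given $x_z$, the other coordinates follow the DPP of $J_{[n]-z}-kk^\top/(x_z+J_{zz})$, whose Green's function is the restriction of $G$. Regularity follows by taking Schur complements in $(1-1/N)I\pm J\succeq0$.
\item \textbf{Adding noise.} Multiplying row and column $z$ of $J$ by $\sqrt\rho$, where $\rho\in[0,1]$, replaces $x_z$ by a fair coin with probability $1-\rho$.
\end{itemize}

For $u\in U$ and $v\notin U$, the rows of $HG=I$ indexed by $U$ give the \emph{exit formula}
\begin{equation}\label{eq:exit}
G_{uv}=-\sum_{z\notin U}\psi^U_{uz}\,G_{zv},\qquad\text{where }\ \psi^U_{uz}=\sum_{c\in U}G^U_{uc}J_{cz}.
\end{equation}
The function $\psi^U_{uz}$ depends only on $x_U$. Applying \eqref{eq:exit} to $J_{U+z}$ shows that $\E|\psi^U_{uz}|=g^{U+z}_{uz}$. Therefore
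\begin{equation}\label{eq:exit2}
g_{uv}\lesssim\max_{z\notin U}g^{U+z}_{uz}\lesssim\max_{c\in U,\,z\notin U}|J_{cz}|.
\end{equation}

The \emph{influence} of $z$ on $F$ is $I_z(F)=|\E[F\mid x_z=1]-\E[F\mid x_z=-1]|$. The identity $X-J=XGX-JGJ$ gives $x_z-\E x_z=G_{zz}-\sum_{a,b}J_{za}G_{ab}J_{bz}$. Multiplying by $F$ and using \eqref{eq:ibp}, we obtain
\begin{equation}\label{eq:infl}
I_z(F)\lesssim|\operatorname{Cov}(F,x_z)|\lesssim\E|\partial_zF|+\sum_a|J_{za}|\,\E|\partial_aF|.
\end{equation}
Reveal the sites one by one and apply \eqref{eq:infl} to each conditional DPP. Summing the martingale increments gives
\begin{equation}\label{eq:poincare}
\E|F-\E F|\lesssim\sum_a\E|\partial_aF|.
\end{equation}
We call $z$ \emph{pivotal} for $F\ge0$ if $I_z(F)>\E F/N$. If $z$ fails to be pivotal for at least one of $F_1,F_2\ge0$, then
\begin{equation}\label{eq:product}
\Bigl|\E\bigl[\E[F_1\mid x_z]\,\E[F_2\mid x_z]\bigr]-\E F_1\,\E F_2\Bigr|\le\frac1N\,\E F_1\,\E F_2.
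\end{equation}

\begin{claim}\label{cl:af}
The following hold for all sites, with $c\notin\{u,w\}$ in (c).
\begin{enumerate}
\item[(a)] $\E|G_{ac}G_{bd}-G_{ad}G_{bc}|\le2(g_{ac}g_{bd}+g_{ad}g_{bc})$.
\item[(b)] $g_{uz}g_{zw}\lesssim g_{uw}$.
\item[(c)] If $c$ is pivotal for $|G_{uw}|$, then $g_{uc}g_{cw}\gtrsim g_{uw}>0$.
\end{enumerate}
\end{claim}

\begin{proof}
We use the Alexandrov--Fenchel inequality in the following form \cite{shephard}. For compact convex sets $C_1,\dots,C_4,Z_1,\dots,Z_{m-2}\subseteq\R^m$, the matrix of mixed volumes $B_{ij}=V(C_i,C_j,Z_1,\dots,Z_{m-2})$ has at most one positive eigenvalue.

Take $C_i=[0,y_i]$ and $Z_l=[0,v_{l,1}]+[0,v_{l,-1}]$. After rescaling $B$ by a positive constant,
\[
B_{ij}=2^{-n}\sum_{x\in\{\pm1\}^{m-2}}|\det(y_i,y_j,v_{1,x_1},\dots,v_{m-2,x_{m-2}})|.
\]
The diagonal of $B$ is zero, so $\det B\le0$. By Heron's formula, this says that
\begin{equation}\label{eq:ptolemy}
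\sqrt{B_{12}B_{34}},\quad\sqrt{B_{13}B_{24}},\quad\sqrt{B_{14}B_{23}}\quad\text{satisfy all three triangle inequalities.}
\end{equation}

First let $m=n+2$ and $v_{l,\sigma}=(\sigma e_l+Je_l,\mathbf 1_{l=c},\mathbf 1_{l=d})$ for $l\in[n]$. Let $y_1,\dots,y_4$ be $e_a,e_b,e_{n+1},e_{n+2}$. By the Schur complement formula, the three products in \eqref{eq:ptolemy} are $\E|G_{ac}G_{bd}-G_{ad}G_{bc}|$, $g_{ad}g_{bc}$, and $g_{ac}g_{bd}$. This proves (a). It also gives
\[
g_{uz}g_{zw}\le2\,\E|G_{uz}G_{zw}-G_{uw}G_{zz}|+2g_{uw}.
\]
Since $\E|G_{uz}G_{zw}|\lesssim g_{uw}$ by \eqref{eq:flip}, we obtain (b).

Next let $m=n+1$ and $v_{l,\sigma}=(\sigma e_l+Je_l,\mathbf 1_{l=w})$. Use the sets $Z_l$ with $l\ne c$, and let $y_1,\dots,y_4$ be $v_{c,1},v_{c,-1},e_u,e_{n+1}$. Put $\pi_\pm=P(x_c=\pm1)$ and $g^\pm=\E[|G_{uw}|\mid x_c=\pm1]$. Then
\[
B_{13}=\pi_+g^+,\quad B_{23}=\pi_-g^-,\quad B_{14}=\pi_+,\quad B_{24}=\pi_-,\quad B_{12}=g_{cw},\quad B_{34}=g_{uc}/2.
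\]
So \eqref{eq:ptolemy} gives $(\sqrt{g^+}-\sqrt{g^-})^2\lesssim g_{uc}g_{cw}$. Hence $(g^+-g^-)^2\lesssim g_{uw}g_{uc}g_{cw}$, which proves (c).
\end{proof}

\begin{claim}\label{cl:tree}
For all sites $u,z,w$, we have $(\E|G_{uz}G_{zw}|)^2\lesssim g_{uw}g_{uz}g_{zw}$.
\end{claim}

\begin{proof}
Put $T=\E|G_{uz}G_{zw}|$, so that $T\lesssim\min\{g_{uw},g_{uz},g_{zw}\}$. This suffices if two of the sites coincide, so assume that they are distinct.

Suppose first that every other site is pivotal for both $|G_{uz}|$ and $|G_{zw}|$. Let $c\ne u$ maximize $g_{uc}$, and let $d\ne w$ maximize $g_{dw}$. By \eqref{eq:exit} with a singleton $U$ and by \eqref{eq:entry}, we have $|G_{uz}|\lesssim g_{uc}$ and $|G_{zw}|\lesssim g_{dw}$ pointwise. Thus
\[
T\lesssim g_{uc}g_{zw}\qquad\text{and}\qquad T\lesssim g_{uz}g_{dw}.
\]
If $c$ or $d$ lies in $\{u,z,w\}$, one of these bounds is a product of two of $g_{uw},g_{uz},g_{zw}$. Since $T$ is also $\lesssim$ the third, we are done. Otherwise assume by symmetry that $g_{cz}\ge g_{dz}$. Claim~\ref{cl:af}(c) and (b) give $g_{ud}g_{dz}\gtrsim g_{uz}\gtrsim g_{uc}g_{cz}$, with $g_{dz}>0$. Hence $g_{ud}\gtrsim g_{uc}$, and so $g_{uw}\gtrsim g_{ud}g_{dw}\gtrsim g_{uc}g_{dw}$. Multiplying the two displayed bounds proves the claim in this case.

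In general, repeatedly reveal a site outside $\{u,z,w\}$ that, in the current conditional DPP, fails to be pivotal for one of the two functions. Stop when there is none, and let $\tau$ be the revealed assignment. The first case applies to the DPP conditioned on $\tau$. By the Cauchy--Schwarz inequality and \eqref{eq:product},
\[
T^2\lesssim\E[g^\tau_{uw}]\;\E[g^\tau_{uz}g^\tau_{zw}]\le(1+1/N)^n\,g_{uw}g_{uz}g_{zw}.\qedhere
\]
\end{proof}

\subsection{Local Comparison of Two DPPs}

Let $\delta=\TV(P,Q)$, and mark the quantities of $J'$ by primes. If $|F|\lesssim1$, then $\E_QF=\E F+O^*(\delta)$. Comparing first and second moments gives
\begin{equation}\label{eq:moments}
|J_{aa}-J'_{aa}|\lesssim\delta,\qquad|J_{ab}^2-(J'_{ab})^2|\lesssim\delta.
\end{equation}
We have $P(x)|r_z-r'_z|\le|P(x^z)-Q(x^z)|+r'_z|P(x)-Q(x)|$ and $G_{az}^2=\frac12x_zr_z\,\partial_zG_{aa}$. These give, in turn,
\begin{equation}\label{eq:local}
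\E|G_{zz}-G'_{zz}|\lesssim\delta,\qquad\E|G_{az}^2-(G'_{az})^2|\lesssim\delta,\qquad\E\bigl||G_{az}|-|G'_{az}|\bigr|\lesssim\sqrt\delta.
\end{equation}
We first show that small differences between the kernels cannot cancel one another.

\begin{claim}\label{cl:linear}
Let $\Delta=J-J'$. Then $|\Delta_{uv}|\,g_{uv}\lesssim\delta+\|\Delta\|_{\max}^2$ for all $u,v$.
\end{claim}

\begin{proof}
Put $R=G'-G=G\Delta G'$ and $\eta=\delta+\|\Delta\|_{\max}^2$. Since $2G_{ab}R_{ab}=(G'_{ab})^2-G_{ab}^2-R_{ab}^2$, \eqref{eq:local} gives $\E|G_{ab}R_{ab}|\lesssim\eta$. We also have
\begin{equation}\label{eq:three}
\E|G_{az}G_{zb}R_{ab}|\lesssim\eta\qquad\text{for all }a,b,z.
\end{equation}
Indeed, by \eqref{eq:flip}, some $y\in\{x,x^z\}$ satisfies $|G_{az}G_{zb}|(x)\lesssim|G_{ab}(y)|$, and $|\partial_zR_{ab}|\lesssim|R_{az}|+|R_{zb}|+|R_{zz}|$. Hence
\[
|G_{az}G_{zb}R_{ab}|\lesssim|G_{ab}R_{ab}|(y)+|G_{az}R_{az}|+|G_{zb}R_{zb}|+|R_{zz}|,
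\]
and each term has expectation $\lesssim\eta$.

Multiply entry $(u,v)$ of $\Delta=HRH'$ by $|G_{uv}|$ and take expectations:
\[
\Delta_{uv}\,g_{uv}=\sum_{a,b}\E[\Phi_{ab}R_{ab}],\qquad\Phi_{ab}=|G_{uv}|\,H_{ua}H'_{bv}.
\]
The terms with $a=b$ are $O^*(\delta)$. Fix $a\ne b$, and write $\Phi=\Phi_{ab}$. Applying \eqref{eq:ibp} twice, under $P$ for $G$ and under $Q$ for $G'$, gives
\[
\E[\Phi R_{ab}]=\tfrac14\,\E[(\partial_a\partial_b\Phi)R_{ab}]+O^*(\delta).
\]
By \eqref{eq:flip}, $|\partial_c\Phi|\lesssim|G_{uc}G_{cv}|$ for every site $c$; for $c\in\{u,v\}$, this uses $|G_{cc}|\ge1/2$. Flipping $x_b$ changes $G_{ua}G_{av}$ by $O^*(|G_{ab}|)$, and likewise with $a$ and $b$ exchanged. Therefore
\[
|\partial_a\partial_b\Phi|\lesssim|G_{ab}|+\min\{|G_{ua}G_{av}|,|G_{ub}G_{bv}|\}\le|G_{ab}|+|G_{au}G_{ub}|+|G_{av}G_{vb}|,
\]
where we bounded the minimum by the geometric mean and regrouped its factors. Now \eqref{eq:three} completes the proof.
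\end{proof}

To handle unknown signs, we pass to the \emph{cover} $[n]\times\{\pm1\}$. Its points $(a,1)$ and $(a,-1)$ are the \emph{lifts} of the site $a$, and $p\mapsto\bar p$ exchanges them. For $p=(a,\sigma)$ and $q=(b,\sigma')$, define
\[
\tJ_{pq}=\tfrac12(J_{ab}+\sigma\sigma'J'_{ab}),\qquad\tG_{pq}=\tfrac12(G_{ab}+\sigma\sigma'G'_{ab}),\qquad\tg_{pq}=\E|\tG_{pq}|.
\]
Then $\tg_{pq}=\tg_{qp}=\tg_{\bar p\bar q}$. Moreover, $\tG=(\tilde X+\tJ)^{-1}$, where the diagonal matrix $\tilde X$ has entry $x_a$ at both lifts of $a$. Replacing $J'$ by $SJ'S$ for a diagonal sign matrix $S$ leaves $Q$ unchanged and only renames lifts. We call this \emph{re-signing}. Let
\[
D=\max\{\tg_{pq}\,\tg_{p\bar q}:\ p,q\text{ are lifts of distinct sites}\},
\]
with $D=0$ if $n=1$. By \eqref{eq:entry}, \eqref{eq:moments}, and \eqref{eq:local}, all $p,q$ satisfy
\begin{equation}\label{eq:cover}
\tg_{pp}\ge\tfrac12,\qquad\tg_{p\bar p}\lesssim\delta,\qquad|\tJ_{pq}|\lesssim\tg_{pq}+\delta,\qquad\tg_{pq}\tg_{p\bar q}\lesssim D+\delta.
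\end{equation}
If $c$ is a lift of $z$, then \eqref{eq:flip} and \eqref{eq:local} give
\begin{equation}\label{eq:coverflip}
\partial_z\tG_{pq}=\frac{2x_z}{r_z}\bigl(\tG_{pc}\tG_{cq}+\tG_{p\bar c}\tG_{\bar cq}\bigr)+\xi,\qquad\E|\xi|\lesssim\delta.
\end{equation}
The smaller of the two products in \eqref{eq:coverflip} is at most $|\tG_{pc}\tG_{p\bar c}|+|\tG_{qc}\tG_{q\bar c}|$ in absolute value. This has expectation $\lesssim\delta$ by the second bound in \eqref{eq:local}. Consequently,
\begin{equation}\label{eq:through}
\E|\tG_{pc}\tG_{cq}|\lesssim\tg_{pq}+\delta.
\end{equation}

\begin{claim}\label{cl:edge}
For all points $o,p,q$ of the cover, $\tg_{op}\,|\tJ_{pq}|\lesssim\tg_{oq}+D+\delta$.
\end{claim}

\begin{proof}
Let $p,q$ be lifts of $a,b$. The case $a=b$ follows from \eqref{eq:cover}. If $a\ne b$, then
\[
x_a\tG_{pq}+\sum_c\tJ_{pc}\tG_{cq}=0.
\]
Multiply by $x_b|\tG_{op}|$ and take expectations. The term $c=q$ has absolute value at least $\frac12|\tJ_{pq}|\,\tg_{op}$, because $x_b\tG_{qq}\ge1/2$. The term $c=\bar q$ is $O^*(\delta)$, and the term from $x_a\tG_{pq}$ is $O^*(\tg_{oq}+\delta)$ by \eqref{eq:through}.

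Every other $c$ is a lift of some $z\ne b$. Apply \eqref{eq:ibp} at $z$, under $P$ and under $Q$, and then use \eqref{eq:coverflip}. The absolute value of the term is
\[
\lesssim\delta+|\tJ_{pc}|\;\E\Bigl[\bigl(|\tG_{oc}\tG_{cp}|+|\tG_{o\bar c}\tG_{\bar cp}|\bigr)|\tG_{cq}|\Bigr]
\lesssim\delta+\E|\tG_{oc}\tG_{cq}|+|\tJ_{pc}|\,\tg_{p\bar c}.
\]
By \eqref{eq:through} and \eqref{eq:cover}, this is $\lesssim\tg_{oq}+D+\delta$.
\end{proof}

\subsection{The Main Inequality}

\begin{claim}\label{cl:main}
$D\lesssim\delta$.
\end{claim}

\begin{proof}
Assume $n\ge2$, and let lifts of the sites $u,w$ attain $D$. We also write $u,w$ for $(u,1),(w,1)$. After re-signing, $D=\alpha\beta$, where
\[
F_1=|\tG_{uw}|,\qquad F_2=|\tG_{u\bar w}|,\qquad\alpha=\E F_1\ \ge\ \beta=\E F_2.
\]

\paragraph{Step 1: We may assume that every other site is pivotal for both $F_1$ and $F_2$.}
If some $z\notin\{u,w\}$ is not, reveal $x_z$ according to $P$, and condition both DPPs on its value. By \eqref{eq:product}, the expected value of $D$ for the new pair is at least $(1-1/N)D$. Repeat, choosing the maximizing sites afresh each time, until no such $z$ exists. The revealed assignment $\tau$ satisfies $\E D^\tau\ge(1-1/N)^nD\ge D/4$. On the other hand,
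\[
\E\,\TV(P^\tau,Q^\tau)\le\delta+\tfrac12\sum_\tau|P(\tau)-Q(\tau)|\le2\delta.
\]
It therefore suffices to prove the claim for the final pairs.

Suppose for a contradiction that such a pair has $D>N^C\delta$, where $C$ is a large absolute constant. All preceding estimates remain true if $\delta$ is increased, so we may assume $\delta>0$. No implicit exponent below depends on $C$. We have $\alpha\ge N^{C/2}\sqrt\delta$ and $\beta\ge N^{C-1}\delta$. Since $F_1+F_2=\max\{|G_{uw}|,|G'_{uw}|\}$, \eqref{eq:local} gives $\alpha/2\le g_{uw}\le2\alpha$.

\paragraph{Step 2: Every site $z$ has $g_{uz}\gtrsim1$ or $g_{wz}\gtrsim1$.}
This is clear for $z\in\{u,w\}$. Otherwise, let $F\in\{F_1,F_2\}$. We have $I_z(F)\gtrsim\E F$, while $\E|\partial_aF|\lesssim\E F$ for all $a$. Thus \eqref{eq:infl} gives a site $a$ such that
\begin{equation}\label{eq:witness}
\E|\partial_aF|\gtrsim\E F,\qquad\text{and either }a=z\text{ or }|J_{az}|\gtrsim1.
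\end{equation}
For $F=F_1$, \eqref{eq:flip} and \eqref{eq:local} give $\alpha\lesssim\E|G_{ua}G_{aw}|+\sqrt\delta$, and the last term can be absorbed. Claim~\ref{cl:tree} then gives $g_{ua}g_{aw}\gtrsim\alpha$. Since $g_{az}\gtrsim1$, Claim~\ref{cl:af}(b) yields
\begin{equation}\label{eq:lens}
g_{uz}g_{zw}\gtrsim\alpha.
\end{equation}

Let $c_1$ be a sufficiently large absolute constant. If $\alpha\ge N^{-c_1}$, then \eqref{eq:lens} finishes this step. Otherwise $D+\delta\le2N^{-c_1}\beta$, so the error term in Claim~\ref{cl:edge} is negligible compared with $\beta$. By \eqref{eq:witness} and \eqref{eq:coverflip}, some lift $p$ of $a$ satisfies $\tg_{up},\tg_{wp}\gtrsim\alpha$. Either $p$ is a lift of $z$, or some lift $z_1$ of $z$ has $|\tJ_{pz_1}|\ge|J_{az}|/2\gtrsim1$. Using Claim~\ref{cl:edge}, and then arguing in the same way for $F_2$, we obtain lifts $z_1,z_2$ of $z$ with
\[
\tg_{uz_1},\ \tg_{wz_1}\gtrsim\alpha\ge\beta,\qquad\tg_{uz_2},\ \tg_{\bar wz_2}\gtrsim\beta.
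\]
If $z_1=z_2$, then $\tg_{wz_1}$ and $\tg_{\bar wz_1}$ are both $\gtrsim\beta$. Their product is at most $D=\alpha\beta$, so both are $\lesssim\alpha$. Hence $g_{zw}\lesssim\alpha$, and \eqref{eq:lens} gives $g_{uz}\gtrsim1$. If $z_1\ne z_2$, the same argument applied to $\tg_{uz_1}$ and $\tg_{uz_2}$ gives $g_{wz}\gtrsim1$.

\paragraph{Step 3: Ordering the sites.}
Split the sites into two classes: one contains $u$ and has $g_{uz}\gtrsim1$ throughout, and the other contains $w$ and has $g_{wz}\gtrsim1$ throughout. By \eqref{eq:exit2}, there are $a_0$ in the first class and $b_0$ in the second with $|J_{a_0b_0}|\gtrsim\alpha$. By Claim~\ref{cl:af}(b), every site $z$ has $g_{a_0z}+g_{b_0z}\gtrsim1$.

Start from $U=\{a_0,b_0\}$. While $U\ne[n]$, \eqref{eq:exit2} gives a site $z\notin U$ with
\begin{equation}\label{eq:grow}
g^{U+z}_{a_0z}+g^{U+z}_{b_0z}\gtrsim1,\qquad\text{and hence}\qquad\max_{c\in U}|J_{cz}|\gtrsim1.
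\end{equation}
Add $z$ to $U$. The implicit exponents are the same in every round. By monotonicity of $g^U$, \eqref{eq:entry}, and two applications of Claim~\ref{cl:af}(b), every set $U$ in this chain satisfies
\begin{equation}\label{eq:diam}
g^U_{cd}\gtrsim\alpha\qquad\text{for all }c,d\in U.
\end{equation}

\paragraph{Step 4: Aligning the signs.}
We show by induction along the chain that, after re-signing, $\Delta=J-J'$ satisfies $\|\Delta_U\|_{\max}\le\sqrt\delta$. Whenever this holds, \eqref{eq:diam} and Claim~\ref{cl:linear} for the marginals on $U$ improve it to
\begin{equation}\label{eq:improved}
\|\Delta_U\|_{\max}\lesssim\delta/\alpha.
\end{equation}
Conversely, any bound $\lesssim\delta/\alpha$ implies the bound $\sqrt\delta$, because $\delta/\alpha\le N^{-C/2}\sqrt\delta$. Losses therefore do not accumulate. The base case follows from \eqref{eq:moments} and $|J_{a_0b_0}|\gtrsim\alpha$.

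Let $z$ be the next site. Put $k=(J_{cz})_{c\in U}$, $k'=(J'_{cz})_{c\in U}$, and $M=kk^\top-k'(k')^\top$. Let $\theta=N^{c_2}\delta/\alpha$, where $c_2$ is a sufficiently large absolute constant and $C\ge2c_2$. Then $\theta^2\le\delta$. We claim that $\|M\|_{\max}\le\theta$.

Otherwise, let $|M_{cd}|=\|M\|_{\max}$ and $\rho=\theta/|M_{cd}|<1$. Marginalize both DPPs to $U+z$, add noise at $z$ with parameter $\rho$, and condition on $x_z=\sigma$. The resulting DPPs on $U$ are at distance $\lesssim\delta$. By \eqref{eq:moments}, their matrices differ by
\[
\widehat\Delta=\Delta_U-\frac{\rho}{\sigma+\rho J_{zz}}\,M+O^*(\delta).
\]
By \eqref{eq:improved} and the choice of $c_2$, both values of $\sigma$ give $|\widehat\Delta_{cd}|\ge\theta/4$ and $\|\widehat\Delta\|_{\max}\le2N\theta$. The noise does not change the marginal on $U$. So, by monotonicity, for some $\sigma$ the conditional value of $g_{cd}$ is at least $g^U_{cd}\gtrsim\alpha$. Claim~\ref{cl:linear} now gives
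\[
N^{c_2}\delta=\theta\alpha\lesssim\delta+\theta^2\le2\delta,
\]
with an implicit exponent independent of $c_2$. This is impossible for large $c_2$.

Thus $\|M\|_{\max}\le\theta$. The Frobenius norm of $M$ is at least $\|k-k'\|\,\|k+k'\|/\sqrt2$, and the larger of these two norms is at least $\|k\|\gtrsim1$ by \eqref{eq:grow}. After re-signing at $z$, we get $\|k-k'\|\lesssim\delta/\alpha$. With \eqref{eq:moments}, this completes the induction.

Finally, \eqref{eq:improved} holds for $U=[n]$. Re-signing can only exchange $F_1$ and $F_2$, so
\[
\beta\le\tfrac12\,\E|G_{uw}-G'_{uw}|\lesssim\|\Delta\|_{\max}\lesssim\delta/\alpha.
\]
This contradicts $\alpha\beta>N^C\delta$ for large $C$.
\end{proof}

\subsection{The Two Bounds}

\paragraph{Proof that $\delta\lesssim W$.}
Apply \eqref{eq:poincare} under $Q$ to $F=P/Q$. Since $Q\,|\partial_uF|=P\,|1-r_u/r'_u|$, we obtain
\[
\delta\lesssim\max_u\E|G_{uu}-G'_{uu}|.
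\]
Fix $u$. Let $\phi=Ge_u$. For a sign vector $s$, let $\phi^s=SG'Se_u$, where $S=\operatorname{diag}(s)$. The resolvent identity reads $\phi^s=\phi+G\Delta^s\phi^s$. Hence
\[
G'_{uu}-G_{uu}=\sum_a\Delta^s_{aa}\phi_a\phi^s_a+\sum_{a<b}\Delta^s_{ab}\,(\phi_a\phi^s_b+\phi_b\phi^s_a).
\]
If $t_at_b=-s_as_b$, a second use of the resolvent identity gives
\[
|\phi_a\phi^s_b+\phi_b\phi^s_a|=|\phi_a\phi^t_b-\phi_b\phi^t_a|
=\Bigl|\sum_{c,d}(G_{au}G_{bc}-G_{bu}G_{ac})\,\Delta^t_{cd}\,\phi^t_d\Bigr|.
\]
Use $|\phi^t_d|\le N$, take expectations, and apply Claim~\ref{cl:af}(a). Choosing $s$, and then $t$ for each pair $a,b$, as in the definition of $W$ gives $\delta\lesssim W$.

\paragraph{Proof that $W\lesssim\delta$.}
The first term of $W$ is covered by \eqref{eq:moments}. By \eqref{eq:cover} and Claims~\ref{cl:edge} and~\ref{cl:main}, all points of the cover satisfy
\begin{equation}\label{eq:final}
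\tg_{op}\,\tg_{o\bar p}\lesssim\delta,\qquad\tg_{op}|\tJ_{pq}|\lesssim\tg_{oq}+\delta,\qquad\tg_{op}|\tJ_{pq}|\,\tg_{q\bar o}\lesssim\delta.
\end{equation}
The third bound follows from the first two.

Fix $u$, and put $o=(u,1)$. For each site $a$, choose $s_a$ so that $(a,s_a)$ is the lift $p$ with the larger $\tg_{op}$. Now fix $a\ne b$, and define
\[
p=(a,s_a),\quad q=(b,-s_b),\quad\kappa=|\tJ_{pq}|=\tfrac12|\Delta^s_{ab}|,\quad\lambda_p=\kappa\,\tg_{\bar oq},\quad\lambda_q=\kappa\,\tg_{op}.
\]
By the choice of $s$, we have $g_{au}\le2\tg_{op}$ and $g_{bu}\le2\tg_{\bar oq}$, as well as $\tg_{oq},\tg_{\bar op}\lesssim\sqrt\delta$. So \eqref{eq:final} gives $\lambda_p,\lambda_q\lesssim\sqrt\delta$ and $\lambda_p\lambda_q\lesssim\kappa\delta$.

For a point $y$ of the cover, let $h(y)=\lambda_p\tg_{py}+\lambda_q\tg_{qy}$. Expanding the product and using \eqref{eq:final}, we get $h(y)h(\bar y)\lesssim\delta^2$. The third bound in \eqref{eq:final}, with $p$ in place of $o$, gives $\kappa\,\tg_{q\bar p}\lesssim\delta$. Hence $h(\bar p),h(\bar q)\lesssim\delta$.

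We can therefore select one lift $y_c=(c,t_c)$ of each site $c$ so that $y_a=p$, $y_b=q$, and $h(\bar y_c)\lesssim\delta$ for every $c$. Then $t_at_b=-s_as_b$ and $\Delta^t_{cd}=2\tJ_{y_c\bar y_d}$. By the second bound in \eqref{eq:final},
\[
|\Delta^s_{ab}|\,(g_{au}g_{bc}+g_{bu}g_{ac})\,|\Delta^t_{cd}|
\le8\bigl(h(y_c)+h(\bar y_c)\bigr)\,|\tJ_{y_c\bar y_d}|
\lesssim h(\bar y_d)+\delta\lesssim\delta
\]
for all $c,d$. This proves Theorem~\ref{thm:formula}. \qed

\section{Proof of Theorem~\ref{thm:fpras}}\label{sec:fpras}

We first estimate the numbers $g_{uv}$. They can be exponentially small, so direct sampling does not suffice.

\begin{claim}\label{cl:g}
Given a rational regular $J$ and $\zeta\in(0,1)$, all $g_{uv}$ can be estimated within a factor of $N^{O(1)}$, with probability at least $1-\zeta$, in time polynomial in the input size, $N$, and $\log(1/\zeta)$.
\end{claim}

\begin{proof}
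Fix $u$, and write $\ell^U_z=\E|\psi^U_{uz}|=g^{U+z}_{uz}$. For distinct sites $z_1=u,z_2,\dots,z_k$, let $U_i=\{z_1,\dots,z_i\}$. Call the sequence \emph{greedy} if $\ell^{U_i}_{z_{i+1}}\ge\frac14\max_{z\notin U_i}\ell^{U_i}_z$ for all $i<k$. For a greedy sequence, \eqref{eq:exit2} gives
\[
\ell^{U_i}_{z_{i+1}}\le g_{uz_{i+1}}\lesssim\ell^{U_i}_{z_{i+1}}.
\]
It thus suffices to estimate $\ell^{U_k}_v$ within a factor of $2$, given a greedy sequence and a site $v\notin U_k$. Appending the site with the largest estimate then keeps the sequence greedy. From now on we work in the marginal DPP on $V=U_k+v$, in which $g_{uv}=\ell^{U_k}_v$.

Let $f_i=\E[|G_{uv}|\mid x_{U_i}]$. The last of these functions, $f_k=|\psi^{U_k}_{uv}|$, is easy to evaluate. By \eqref{eq:exit},
\[
f_i\le\sum_{z\in V\setminus U_i}b_{iz}\,|\psi^{U_i}_{uz}|,\qquad\text{where }\ b_{iz}=\max_{x_{U_i}}\E\bigl[|G_{zv}|\mid x_{U_i}\bigr].
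\]
We show that
\begin{equation}\label{eq:sensitivity}
b_{iz}\,\ell^{U_i}_z\lesssim g_{uv}.
\end{equation}
Let $B$ consist of $z$, the sites of $U_i$, and all sites $a$ with $|J_{ac}|\ge N^{-3}$ for some $c\in U_i$. Conditioning on $x_{U_i}$ changes the matrix of the marginal on $V\setminus B$ by at most $N(nN^{-3})^2\le N^{-3}$ in operator norm. It therefore multiplies each probability of that marginal by at most $(1+N^{-2})^n\le2$. If $v\notin B$, apply \eqref{eq:exit} from $v$ with the set $V\setminus B$ to obtain
\[
b_{iz}\lesssim\sum_{a\in B}\E|\psi^{V\setminus B}_{va}|\lesssim\max_{a\in B}g_{av}.
\]
If $v\in B$, the same final bound holds because $g_{vv}=1$.

Moreover, $\ell^{U_i}_z\le g_{uz}\lesssim g_{ua}$ for every $a\in B$. This is clear for $a\in\{u,z\}$. For $a=z_j$ with $2\le j\le i$, it follows from \eqref{eq:exit2} for $U_{j-1}$ and greediness. It extends to the rest of $B$ by \eqref{eq:entry} and Claim~\ref{cl:af}(b). One more use of Claim~\ref{cl:af}(b) proves \eqref{eq:sensitivity}.

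We now construct measures $\mu_i$ on $\{\pm1\}^{U_i}$, each with at most $2m$ atoms, for a parameter $m$. Let $\mu_1$ be the law of $x_u$. Given $\mu_i$, let $\nu$ be the average of the probability measures proportional to $\mu_i|\psi^{U_i}_{uz}|$, over those $z\in V\setminus U_i$ for which this measure is nonzero. If there is no such $z$, put $\mu_{i+1}=0$. Otherwise draw $m$ independent points $x$ from $\nu$, and give each the weight $\mu_i(x)/(m\nu(x))$. Split each point into its two extensions to $U_{i+1}$, dividing its weight according to their conditional probabilities under $P$. This defines $\mu_{i+1}$.

Write $\mu(f)=\sum_x\mu(x)f(x)$. By induction, the mean of $\mu_i$ is pointwise at most the law of $x_{U_i}$. Given $\mu_i$, the number $\mu_{i+1}(f_{i+1})$ is an average of $m$ independent variables. Each has mean $\mu_i(f_i)$, because $\mu_if_i$ vanishes wherever $\nu$ does. Each lies between $0$ and $n\sum_zb_{iz}\,\mu_i(|\psi^{U_i}_{uz}|)$. Over the randomness of the algorithm, \eqref{eq:sensitivity} therefore gives
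\[
\E\bigl|\mu_{i+1}(f_{i+1})-\mu_i(f_i)\bigr|\le\frac n{\sqrt m}\sum_zb_{iz}\,\ell^{U_i}_z\lesssim\frac{g_{uv}}{\sqrt m}.
\]
To keep bit lengths polynomial, round all weights down to relative precision $1/(100n)$ after each round. This preserves the bound on the mean of $\mu_i$ and adds at most $g_{uv}/100$ to the total expected error.

Since $\mu_1(f_1)=g_{uv}$, a suitable $m=N^{O(1)}$ gives $\E|\mu_k(f_k)-g_{uv}|\le g_{uv}/10$. By Markov's inequality, $\mu_k(f_k)$ is within a factor of $2$ of $g_{uv}$ with probability at least $4/5$. Taking medians of independent runs completes the proof.
\end{proof}

Given these estimates, $W$ can be evaluated in polynomial time up to a factor of $N^{O(1)}$. Indeed, each minimization in $W$ is of a maximum of costs, each depending on the product of two signs. For a given threshold, feasibility is a system of linear equations over $\mathbb F_2$, and there are polynomially many candidate thresholds. By Theorem~\ref{thm:formula}, we thus have an $N^{O(1)}$-approximation to the distance for any regular pair. We improve it by the method of Sinclair and Jerrum \cite{sj}.

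For an assignment $\tau$ to an initial segment of $[n]$, let $\omega(\tau)=\sum_{x\text{ extends }\tau}|P(x)-Q(x)|$. The triangle inequality gives
\begin{equation}\label{eq:prefix}
\omega(\tau)\le|P(\tau)-Q(\tau)|+2P(\tau)\,\TV(P^\tau,Q^\tau)\le3\,\omega(\tau).
\end{equation}
The conditional matrices are regular and, being Schur complements, have polynomial size. We can therefore compute an estimate $\hat\omega(\tau)$ within a factor of $\Lambda=N^{O(1)}$ of $\omega(\tau)$, with failure probability at most $2^{-n}/100$. For complete assignments we use the exact value.

\begin{framed}
\begin{center}\textbf{FPRAS for $\TV(P_K,P_{K'})$.}\end{center}
\begin{itemize}
\item \textbf{Step 1.} Set $N=\lceil10n/\epsilon\rceil$, $J=(1-1/N)(2K-I)$, and $J'=(1-1/N)(2K'-I)$. Let $P,Q$ be their DPPs.
\item \textbf{Step 2.} In the binary tree of assignments, give the edge from $\tau$ to its parent the weight $\hat\omega(\tau)$. Compute each weight when it is first needed, using \eqref{eq:prefix}, Theorem~\ref{thm:formula}, and Claim~\ref{cl:g}, and store it.
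\item \textbf{Step 3.} Let $\omega_0$ be the total weight of the two edges at the root. If $\omega_0=0$, output $0$.
\item \textbf{Step 4.} Using independent lazy random walks from the root, estimate the stationary masses $\pi_{\mathrm{root}}$ and $\pi_{\mathrm{leaves}}$, each within a factor of $e^{\epsilon/3}$.
\item \textbf{Step 5.} Output the resulting estimate of $\omega_0\,\pi_{\mathrm{leaves}}/(2\pi_{\mathrm{root}})$.
\end{itemize}
\end{framed}

Step~1 applies to each coordinate the operator $(1-1/N)I+\Pi/N$, where $\Pi$ replaces that coordinate by a fair coin. This operator is an $\ell_1$-contraction. Its inverse, $(I-\Pi/N)/(1-1/N)$, has norm at most $(N+1)/(N-1)$. Hence
\[
\TV(P,Q)\le\TV(P_K,P_{K'})\le e^{3n/N}\,\TV(P,Q)\le e^{\epsilon/3}\,\TV(P,Q).
\]

For the analysis, suppose that all weights are drawn in advance. They are all accurate with probability at least $0.98$, and we assume that this happens. Then Step~3 is correct. Discard the nodes of weight zero. The edge above $\tau$ and all edges below it have total weight at most $n\Lambda\,\omega(\tau)\le n\Lambda^2\hat\omega(\tau)$. So every set of nodes avoiding the root has total weighted degree at most $2n\Lambda^2$ times the weight of its boundary. The lazy walk thus has conductance at least $1/(4n\Lambda^2)$.

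Both $\pi_{\mathrm{root}}$ and $\pi_{\mathrm{leaves}}$ are at least $1/(2n\Lambda^2)$. A lazy reversible chain of conductance $\varphi$, started at a state of stationary mass $\pi_0$, is within total variation distance $\zeta$ of stationarity after $O(\varphi^{-2}\log(1/(\pi_0\zeta)))$ steps \cite{sj}. Step~4 can therefore be carried out in polynomial time with success probability at least $0.9$.

Stationary masses are proportional to weighted degrees, so $\pi_{\mathrm{leaves}}/\pi_{\mathrm{root}}=2\,\TV(P,Q)/\omega_0$. The output is within a factor of $e^\epsilon$ of $\TV(P_K,P_{K'})$ with probability at least $3/4$. \qed

\section{Proof of Theorem~\ref{thm:hard}}\label{sec:hard}

We reduce from 3SAT. Consider a formula with $m\ge3$ clauses, none of which contains complementary literals. Build a graph $\Gamma$ with hubs $h_1,\dots,h_m$, where $h_{m+1}=h_1$. For each literal occurrence in clause $i$, add a path from $h_i$ to $h_{i+1}$ with one interior vertex. For each pair of complementary occurrences, insert one further vertex into each of their two paths, and call these two vertices a \emph{forbidden pair}.

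Give sign $-1$ to the first edge of each path of clause~$1$, and sign $+1$ to all other edges. A cycle has negative sign exactly when it uses one path from every clause, and such a cycle is chordless. Hence the formula is satisfiable if and only if some negative cycle contains no forbidden pair.

Add isolated dummy vertices, and group all vertices into triples: each forbidden pair with one dummy, and each other original vertex with two dummies. Let $E$ be the resulting vertex set. Let $M$ and $M'$ be the unsigned and signed adjacency matrices, and put $B=|E|\,I+M$ and $B'=|E|\,I+M'$. Both are positive definite.

Following Matsuoka and Ohsaka \cite{mo}, we express a partition constraint through the spanning trees of a chain of gadgets. Our gadget is a triangle whose edges are labeled by the elements of one triple, and consecutive triangles share one vertex. The spanning trees of this chain are exactly the sets $E\setminus T$, where $T$ is a transversal of the triples. Take the kernels $A=B^{-1}$ and $A'=(B')^{-1}$. By Jacobi's identity, $\det(A_{E\setminus T})=\det(B_T)/\det(B)$, and likewise for $A'$.

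The two distributions are therefore proportional to $\det(B_T)$ and $\det(B'_T)$. These weights agree when $T$ consists of dummies. So the distributions are equal if and only if $\det(B_T)=\det(B'_T)$ for every transversal $T$.

If the formula is unsatisfiable, no transversal contains a negative cycle. Then $B'_T=SB_TS$ for a diagonal sign matrix $S$, obtained by propagating signs along a spanning forest of the subgraph induced by $T$. All the determinants therefore agree.

If the formula is satisfiable, take a negative cycle $C$ with no forbidden pair, and complete it to a transversal $T$ with dummies. Since $C$ is chordless, the expansions of the two determinants differ only in the two permutations that traverse $C$. Thus
\[
|\det(B_T)-\det(B'_T)|=4\,|E|^{|T|-|C|}\ne0,
\]
and the distributions differ. \qed

\begin{thebibliography}{99}

\bibitem{am} M.~Aizenman and S.~Molchanov. Localization at large disorder and at extreme energies: An elementary derivation. \emph{Commun. Math. Phys.}, 157, 1993.

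\bibitem{an} M.~Aizenman and C.~M. Newman. Tree graph inequalities and critical behavior in percolation models. \emph{J. Stat. Phys.}, 36, 1984.

\bibitem{av} D.~Aldous and U.~Vazirani. ``Go with the winners'' algorithms. In \emph{FOCS}, 1994.

\bibitem{bfs} A.~Bhattacharyya, W.~Feng, and P.~Srivastava. Approximating the total variation distance between Gaussians. In \emph{AISTATS}, 2025.

\bibitem{bgm23} A.~Bhattacharyya, S.~Gayen, K.~S. Meel, D.~Myrisiotis, A.~Pavan, and N.~V. Vinodchandran. On approximating total variation distance. In \emph{IJCAI}, 2023.

\bibitem{bgm24} A.~Bhattacharyya, S.~Gayen, K.~S. Meel, D.~Myrisiotis, A.~Pavan, and N.~V. Vinodchandran. Total variation distance meets probabilistic inference. In \emph{ICML}, 2024.

\bibitem{bgm25} A.~Bhattacharyya, S.~Gayen, K.~S. Meel, D.~Myrisiotis, A.~Pavan, and N.~V. Vinodchandran. Computational explorations of total variation distance. In \emph{ICLR}, 2025.

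\bibitem{bl} Y.~Bilu and N.~Linial. Lifts, discrepancy and nearly optimal spectral gap. \emph{Combinatorica}, 26, 2006.

\bibitem{bmru} V.-E. Brunel, A.~Moitra, P.~Rigollet, and J.~Urschel. Rates of estimation for determinantal point processes. In \emph{COLT}, 2017.

\bibitem{cl} X.~Chen and K.~Liu. An FPRAS for counting common bases of two matroids. arXiv:2610.06724, 2026.

\bibitem{fgjw} W.~Feng, H.~Guo, M.~Jerrum, and J.~Wang. A simple polynomial-time approximation algorithm for the total variation distance between two product distributions. \emph{TheoretiCS}, 2, 2023.

\bibitem{fly} W.~Feng, H.~Liu, and M.~Yang. Approximating the total variation distance between spin systems. In \emph{COLT}, 2025.

\bibitem{fll} W.~Feng, L.~Liu, and T.~Liu. On deterministically approximating total variation distance. In \emph{SODA}, 2024.

\bibitem{fu} Y.~Fu. On deterministically computing total variation distance via zonotope compression. arXiv:2609.24235, 2026.

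\bibitem{kt} A.~Kulesza and B.~Taskar. Determinantal point processes for machine learning. \emph{Found. Trends Mach. Learn.}, 5(2--3), 2012.

\bibitem{ls} M.~Langberg and L.~J. Schulman. Universal $\epsilon$-approximators for integrals. In \emph{SODA}, 2010.

\bibitem{ly} Z.~Li and M.~Yang. Deterministic approximation of the total variation distance between spin systems. arXiv:2610.11812, 2026.

\bibitem{macchi} O.~Macchi. The coincidence approach to stochastic point processes. \emph{Adv. Appl. Probab.}, 7(1), 1975.

\bibitem{mo} T.~Matsuoka and N.~Ohsaka. Spanning tree constrained determinantal point processes are hard to (approximately) evaluate. \emph{Oper. Res. Lett.}, 49, 2021.

\bibitem{rkt} J.~Rising, A.~Kulesza, and B.~Taskar. An efficient algorithm for the symmetric principal minor assignment problem. \emph{Linear Algebra Appl.}, 473, 2015.

\bibitem{shephard} G.~C. Shephard. Inequalities between mixed volumes of convex sets. \emph{Mathematika}, 7, 1960.

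\bibitem{simon} B.~Simon. Correlation inequalities and the decay of correlations in ferromagnets. \emph{Commun. Math. Phys.}, 77, 1980.

\bibitem{sj} A.~Sinclair and M.~Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. \emph{Inf. Comput.}, 82, 1989.

\end{thebibliography}

\end{document}
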